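# Policy Regret without Bounded Memory: Bandits that Decay and Recover

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits whose rewards decay with use and recover with rest. The reward of an arm may depend on the entire history of play. We assume only that it does not drop when past pulls are deleted, moved further into the past, or handed from that arm to another. There is no bound on memory, no mixing time and no parametric form. We give a single algorithm whose policy regret against the best sequence of actions is sublinear on almost every such instance. The assumption is needed only asymptotically, so the theorem also covers all improving, single-peaked and time-invariant bounded-memory bandits, with noise. The exceptional instances cannot be removed. For every $\epsilon>0$ some algorithm has policy regret at most $\epsilon T+o(T)$ on all instances, but no algorithm has policy regret $o(T)$ on all of them. For $n$ independent arms, we also give an efficient algorithm that earns $\Omega(\mathrm{OPT}/\log(2T/\mathrm{OPT}))-O(n\log^3T)$ at every horizon. This ratio is optimal up to a doubly logarithmic factor.

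## 1 Introduction

When the choices of a decision maker change her future rewards, the natural benchmark is the best total reward that she could have generated. Her shortfall from this benchmark is called *policy regret*. Against an arbitrary adaptive adversary it cannot be made sublinear, and the usual remedy is to bound the adversary's memory [Arora *et al.*, 2012].

Heidari, Kearns and Roth [2016] proposed a different remedy: monotonicity. Their arms are workers who improve or tire as they receive tasks. The memory of such a worker is unbounded, yet sublinear policy regret is possible. This memory is, however, a single counter. A tired worker never recovers, the timing of tasks is irrelevant, and workers do not affect each other.

We ask whether monotonicity can replace bounded memory when rewards depend on the whole history. The following example shows what changes.

**Example 1** *There is one worker, and in each round the decision maker either assigns a task or lets him rest. Each task adds one unit to his backlog, which drains by $1/10$ per round. A task pays $1$ if it finds the backlog empty and $1/100$ otherwise. Assigning a task in every round has zero external regret and earns about $T/100$, while the best schedule earns at least $T/10$. After $t$ rounds of overwork, the worker needs $9t$ rounds to recover.*

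Such an environment has no mixing time. A schedule can look best for half of the horizon while building up a debt that ruins the other half. The optimal policy is also no longer a single arm or a greedy rule, and with several workers it may be a complicated pattern of work and rest.

We show that monotonicity suffices nonetheless, and we identify the sense in which it does. Section 2 defines the model. Section 3 treats interacting arms. We prove that periodic schedules are asymptotically optimal, and give an algorithm with sublinear policy regret on almost every instance (Theorem 1). We then show that, over all instances, the asymptotic regret per round can be made arbitrarily small but cannot be made zero (Theorem 2). These guarantees fix the instance and let $T$ grow, as in the definition of Heidari *et al.* Section 4 treats guarantees that hold uniformly at each horizon. There sublinear regret is impossible, and for independent arms we determine the best competitive ratio up to a doubly logarithmic factor (Theorem 3).

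### 1.1 Related Work

Most known results with unbounded memory concern rewards that depend on pull counts. After [Heidari *et al.*, 2016], noisy decaying arms were studied in [Levine *et al.*, 2017; Seznec *et al.*, 2019], noisy improving arms in [Metelli *et al.*, 2022], and single-peaked arms in [Lindner *et al.*, 2021]. [Blum and Ravichandran, 2025] study competitive ratios for improving arms. [Genalti *et al.*, 2026] let a pull advance the counters of neighboring arms in a graph. For decaying arms they bound the regret on disjoint cliques and rule out a uniform bound for general graphs. None of these models has recovery.

Models with recovery restrict the form of the memory. The reward depends on the time since the last pull [Kleinberg and Immorlica, 2018], on a stable linear system [Leqi *et al.*, 2021], or on a window of $m$ rounds [Malik *et al.*, 2022; Clerici *et al.*, 2024]. [Arora, 2026] allows exponentially fading memory in Markov games. The closest of these is [Malik *et al.*, 2022], which uses cyclic schedules to obtain policy regret $\tilde O(mn\sqrt T)$ for known $m$. These papers give rates for their models that our asymptotic theorems do not reproduce. Their assumptions exclude Example 1.

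For general reactive environments, [de Farias and Megiddo, 2006] compete with experts that approach their value at a speed independent of the history. [Ryabko and Hutter, 2008] learn every countable class of *value-stable* environments, in which any $t$ rounds can be undone at a cost of $o(t)$. Our class is uncountable, and Example 1 violates both conditions.

Several of our tools are classical. Passing to invariant measures, and deriving generic uniqueness from convexity, are standard in ergodic optimization [Jenkinson, 2019]. Preferring the first adequate hypothesis in a list goes back to [Gold, 1967]. Section 4 combines a form of the cycle lemma [Dvoretzky and Motzkin, 1947], leaky-bucket pacing [Cruz, 1991] and exponential backoff.

## 2 Model and Preliminaries

There are $n$ arms and a known horizon $T$. In each round the decision maker pulls an arm or *rests*. Resting is denoted by $0$ and pays nothing. A *history* is a finite word over $\{0,1,\dots,n\}$. Pulling arm $i$ after history $h$ returns a reward in $[0,1]$ whose conditional mean, given the past, is an unknown number $f_i(h)$.

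Let $r(x\mid h)$ be the total mean reward of playing the word $x$ after $h$, and let $\mathrm{OPT}=\max_{|x|=T}r(x\mid\emptyset)$. No adaptive policy earns more in expectation. If $r(\mathcal A)$ is the total reward of an algorithm $\mathcal A$, its policy regret is $\mathrm{OPT}-\mathbb E\,r(\mathcal A)$. The regret is *sublinear* on an instance if it is $o(T)$ as $T\to\infty$.

The last letter of a history has *age* $1$, the one before it has age $2$, and so on. Write $h\preceq_i h'$ if there is an injection from the pulls of $h$ to the pulls of $h'$ that sends each pull of an arm $j$ to a pull of $j$ or of $i$, of equal or smaller age. This relation is transitive, and it is preserved when the same word is appended to both sides.

**Definition 1** *An instance is* decaying *if $h\preceq_i h'$ implies $f_i(h)\ge f_i(h')$.*

*It is* eventually decaying *if for every $\epsilon>0$ there is $M=M(\epsilon)$ such that $f_i(h)\ge f_i(h')-\epsilon$ whenever*

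- *(a) $h$ and $h'$ end with the same $M$ letters and each contains at least $M$ pulls of $i$, and*
- *(b) $h\preceq_i h'$.*

*It is* fading *if the same holds with (b) omitted.*

In a decaying instance, arm $i$ is not hurt when past pulls are deleted, when they are moved earlier, or when its own pulls are handed to other arms. For example, $f_i$ may be any nonincreasing function of the following quantities:

- the number of pulls of any set of arms that contains $i$;
- the sum, over the pulls of such a set, of a nonnegative nonincreasing function of age, summable or not;
- the backlog of a queue fed by the pulls of such a set.

Fading instances include all time-invariant adversaries with bounded memory. They also include all instances in which each reward is a convergent function of the arm's pull count, and hence all decreasing, single-peaked and increasing curves, concave or not. If a fading model has no rest action, a pull of arm 1 with its reward discarded can serve as one.

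Decaying and fading instances are both eventually decaying. So is any continuous nondecreasing combination of them, such as a learning curve multiplied by a decreasing function of a backlog. The fading case alone is easy. The difficulty lies in memory that does not fade.

The monotonicity assumption is what excludes traps. Without the rule on handing over pulls, an unknown one of two arms could pay $1$ until the other is pulled once. Without the rule on moving pulls earlier, an arm might or might not die after two consecutive pulls. Either possibility forces linear regret.

We write $\varphi(x)\in\mathbb R^n$ for the vector of frequencies of the arms in a word $x$, and $\|\cdot\|$ for the $\ell_1$ norm. The logarithm $\log$ is to base 2.

## 3 Interacting Arms

Throughout this section the instance is eventually decaying.

### 3.1 The Offline Setting

Let $U(L)=\sup_h\max_{|x|=L}r(x\mid h)$. This sequence is subadditive, so $v=\lim U(L)/L$ exists, and $\mathrm{OPT}\le vT+o(T)$. We show that $v$ can be approached by repeating a fixed word.

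Say that a history $h$ *clears* arm $i$ for a word $u$ if $h\preceq_i u^K$ for some $K$. Resting for $|u||h|$ or more rounds after $h$ clears every arm that occurs in $u$. Indeed, the last $|u||h|$ letters of a high power of $u$ contain at least $|h|$ pulls of each such arm.

**Lemma 1** *Every nonempty word $u$ has a value $\mathrm{val}(u)\le v$ with the following property. For every $\epsilon>0$ there is $C$ such that, for every history $h$ and every prefix $x$ of $uuu\cdots$,*
$$r(x\mid h)\ge(\mathrm{val}(u)-\beta-\epsilon)|x|-C,$$
*where $\beta$ is the total frequency in $u$ of the arms that $h$ does not clear. If $\beta=0$, then also $r(x\mid h)\le(\mathrm{val}(u)+\epsilon)|x|+C$.*

**Proof** Fix a position of $u$ that holds an arm $i$. Let $u'$ be the part of $u$ before it, and put $y_k=f_i(u^ku')$. For $M(\epsilon)\le k\le k'$ we have $y_k\ge y_{k'}-\epsilon$. Since $\epsilon$ is arbitrary, $y_k$ has a limit $y$. Define $\mathrm{val}(u)$ as the average of these limits over all positions, counting rests as $0$.

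If $h$ clears $i$, then $u^ku'\preceq_i hu^ku'\preceq_i u^{K+k}u'$ for all large $K$. Hence
$$y-\epsilon\le f_i(hu^ku')\le y_k+\epsilon\qquad\text{for all }k\ge M(\epsilon).$$
These bounds do not depend on $h$. Summing them, and bounding the rewards of uncleared arms below by $0$, gives both inequalities. Taking $h=\emptyset$ shows that $\mathrm{val}(u)\le v$. ∎

Repeating a good finite schedule need not work, because each copy burdens all later ones. The next proof finds a stretch of play whose infinite repetition, slightly slowed down, is no more burdensome than the past that actually preceded it.

**Proposition 1** *We have $\sup_u\mathrm{val}(u)=v$. Consequently $\mathrm{OPT}=vT+o(T)$.*

**Proof** Choose $h_k,x_k$ with $|x_k|\to\infty$ and $r(x_k\mid h_k)/|x_k|\to v$. Record the play $h_kx_k$ as a sequence of pairs $(z_t,y_t)$ of actions and mean rewards, padded with $(0,0)$ in both directions. Let $\Omega$ be the closure of the set of all shifts of these sequences in the compact space $(\{0,\dots,n\}\times[0,1])^{\mathbb Z}$.

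Consider the uniform distribution on the $|x_k|$ shifts that place a letter of $x_k$ at time $0$. A subsequence of these distributions converges weakly to a shift-invariant measure on $\Omega$ with $\mathbb E y_0=v$. By the ergodic decomposition, some ergodic measure $\nu$ on $\Omega$ has $\mathbb E_\nu y_0\ge v$. Put $\rho_j=\nu(z_0=j)$.

Fix $\delta\in(0,1/7)$ and $M=M(\delta)$. For a point of $\Omega$, let $c_j(t,w)$ be the number of pulls of $j$ among $z_{t-w},\dots,z_{t-1}$. We will use the following comparison.

$(*)$ *Suppose $z_t=i\ne0$. Let $g$ be a history that ends with $z_{t-M}\cdots z_{t-1}$ and has at least $M$ pulls of $i$. Suppose that for all arms $j$ and all $w\le|g|$, the last $w$ letters of $g$ contain at most $c_j(t,w)$ pulls of $j$. Then $f_i(g)\ge y_t-\delta$.*

To prove $(*)$, approximate the point by a shifted play that has the same actions on $[t-|g|,t]$ and a reward at time $t$ arbitrarily close to $y_t$. Let $h'$ be its history before time $t$. Matching the pulls of each arm in order of age shows that $g\preceq_i h'$, so Definition 1 applies.

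Call a time $t$ *good* if $c_j(t,w)\ge(1-\delta)\rho_jw$ for all arms $j$ and all $w\ge w_0$. By Birkhoff's ergodic theorem, we can choose $w_0$ so that time $0$ is good with probability greater than $1-\delta$. By the same theorem, there is a point of $\Omega$ such that for all large $L$:

1. at most $\delta L$ times in $[1,L]$ are not good;
2. $y_1+\dots+y_L\ge(v-\delta)L$;
3. every interval $I\subseteq[1,L]$ contains at most $\rho_j(|I|+\delta L)$ pulls of each arm $j$.

For the third property, note that an arm with $\rho_j=0$ almost surely never occurs.

Put $R=\lceil6\delta L\rceil$, with $L$ so large that $w_0\le R\le7\delta L$ and $M\le\delta L$. Let $u=0^Rz_1\cdots z_L$. Take a good time $t\in(M,L]$ with $z_t=i\neq0$, and let $g=u^k0^Rz_1\cdots z_{t-1}$ with $k\ge M$. We check the counting condition in $(*)$.

For $w\le t-1+R$ the condition is immediate. A longer suffix of $g$ contains $q\ge1$ complete copies of the inserted block $0^R$. It meets at most $q+1\le2q$ copies of $z_1\cdots z_L$, including the unfinished one. Its length is $w\le(q+1)(L+R)\le4qL$. By the third property, its number of pulls of $j$ is at most
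$$\rho_j(w-qR+2q\delta L)\le\rho_j(w-4q\delta L)\le(1-\delta)\rho_jw\le c_j(t,w).$$

Thus $f_i(g)\ge y_t-\delta$. Letting $k\to\infty$ and summing over these $t$ gives $(L+R)\,\mathrm{val}(u)\ge(v-4\delta)L$. Since $R\le7\delta L$ and $\delta$ is arbitrary, the first claim follows. The second follows from Lemma 1. ∎

For learning, it also matters how near-optimal play divides the work among the arms. Let $\Lambda$ be the set of all limits of $\varphi(x_k)$, taken over sequences with $|x_k|\to\infty$ and $r(x_k\mid h_k)/|x_k|\to v$. This set is nonempty and bounded.

**Definition 2** *The instance is* regular *if every point of $\Lambda$ is a limit of $\varphi(u_k)$ for some words with $\mathrm{val}(u_k)\to v$.*

Irregularity requires an exact tie, and an arbitrarily small random change in the arms' base rewards removes it. This is what we mean by "almost every instance".

**Proposition 2** *Every fading instance is regular. For every eventually decaying instance and every $\gamma\in(0,1)$, the instance with rewards $(1-\gamma)f_i+\gamma b_i$ is regular for Lebesgue-almost every $b\in[0,1]^n$.*

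**Proof** In a fading instance, compare a play of $x$ after $h$ with a late copy of $x$ in $xxx\cdots$. Condition (a) holds at all but $(n+1)M$ of the pulls. So $\mathrm{val}(x)\ge r(x\mid h)/|x|-\epsilon-(n+1)M/|x|$, and we can take $u_k=x_k$.

Next, an instance is regular whenever $\Lambda$ is a single point. Proposition 1 provides words with $\mathrm{val}(u_k)\to v$, and high powers of these words show that every limit point of $\varphi(u_k)$ lies in $\Lambda$.

Write $v(b)$ and $\Lambda(b)$ for the perturbed instance. Changing $b$ to $b'$ changes $r(x\mid h)$ by $\gamma|x|\langle\varphi(x),b'-b\rangle$. Hence
$$v(b')\ge v(b)+\gamma\langle\rho,b'-b\rangle\qquad\text{for all }\rho\in\Lambda(b).$$
So $v(\cdot)$ is convex, and $\gamma\Lambda(b)$ consists of subgradients at $b$. A convex function is differentiable almost everywhere, and at such interior points $\Lambda(b)$ is a single point. ∎

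### 3.2 The Online Setting

A short test cannot tell whether a schedule will keep working. Our algorithm therefore uses its tests only to choose a target reward and a division of work. It then tries schedules with nearly that division, and abandons each one when it falls behind the target. These schedules load the arms almost equally, so a failed one leaves little debt to the next. The tolerance starts very small and doubles when the candidates run out.

List the nonempty words as $u_1,u_2,\dots$ in order of length, so that $|u_j|\le j$. For $T\ge16$, let $J$ be the largest integer with $(J+1)^{J+1}\le\sqrt T$, and let $D=\lceil T^{2/3}\rceil$. All our algorithms stop when time runs out.

**Algorithm 1** ($\mathcal A_1$)

1. *Test stage.* For $j=1,\dots,J$:
   - Rest for $J$ times the number of rounds elapsed so far.
   - Play $u_j^J$, and let $\sigma_j$ be the average reward observed while doing so.
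2. Let $\hat v=\max_j\sigma_j$, and let $\hat\rho=\varphi(u_j)$ for a maximizing $j$.
3. For each *level* $\eta=2^{-J},2^{-J+1},\dots,1/2$:
   - Rest for $\lceil\eta T\rceil+D$ rounds.
   - For each $j\le J$ with $\|\varphi(u_j)-\hat\rho\|\le\eta^2$, run a *trial*. Repeat $u_j$ until, after $s$ rounds, the total reward of the trial is below $(\hat v-5n\eta)s-D$. Then rest for $\lceil\eta s\rceil+D$ rounds.
4. Rest for any remaining time.

**Theorem 1** *The policy regret of $\mathcal A_1$ is sublinear on every regular, eventually decaying instance. In particular, it is sublinear on every fading instance, and on almost every eventually decaying instance in the sense of Proposition 2.*

The proof has two steps. We first show that the tests locate $v$ and $\Lambda$. We then show that, for large $T$, each fixed level has a trial that never ends.

The test stage lasts at most $(J+1)^{J+1}\le\sqrt T$ rounds. Let $\mathcal E$ be the event that every $\sigma_j$ is within $J^{-1/3}$ of its mean, and that on every interval of rounds the total observed reward is within $D/2$ of the total mean reward. By the Azuma–Hoeffding inequality and a union bound, $\Pr(\mathcal E)\to1$. All limits below are as $T\to\infty$, uniformly on $\mathcal E$.

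**Lemma 2** *We have $\sigma_j\to\mathrm{val}(u_j)$ for each fixed $j$. Moreover, $\hat v\to v$, and the distance from $\hat\rho$ to $\Lambda$ tends to $0$.*

**Proof** The rest before test $j$ clears all arms of $u_j$, so Lemma 1 gives the first claim. Proposition 1 then gives $\liminf\hat v\ge v$. Every test has length at least $J\to\infty$, so $\limsup\hat v\le v$ by the definition of $v$. The winning tests therefore have lengths tending to infinity and mean averages tending to $v$. Hence every limit point of $\hat\rho$ lies in $\Lambda$. ∎

**Proof of Theorem 1** Fix $\eta\in\{1/2,1/4,\dots\}$. By regularity there is a finite set $\mathcal U$ of words, each of value at least $v-\eta$, whose frequency vectors come within $\eta^2/2$ of every point of $\Lambda$. By Lemma 2, for large $T$ some $u\in\mathcal U$ is scheduled for a trial at level $\eta$. Suppose this trial is reached, with history $h$.

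*We claim that $h$ clears every arm $i$ with $\varphi_i(u)\ge2\eta$.* Place a high power $u^K$ beside $h$, with their right ends aligned. We construct the required injection one stretch at a time.

Consider an earlier trial, of a word $u'$, that lasted $s$ rounds. Then $\|\varphi(u')-\varphi(u)\|\le2\eta^2$. Any $w$ consecutive letters of a repetition of $u'$ contain $w\varphi_j(u')$ pulls of arm $j$, up to an error of $J$, and the same holds for $u$. So in every final segment of this trial, the number of pulls of $j$ in $h$ exceeds that in $u^K$ by at most
$$d_j=\big\lfloor s\,|\varphi_j(u')-\varphi_j(u)|+2J\big\rfloor.$$
Set aside the last $d_j$ pulls of $j$ in the trial, or all of them if there are fewer. The others can be matched, in order of age, to pulls of $j$ in the same stretch of $u^K$ that are no older. In total we set aside at most $2\eta^2s+2nJ$ pulls of this trial. We also set aside every pull of the test stage.

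We match the pulls set aside to pulls of $i$ that lie opposite later rests. A rest of length $\ell$ lies opposite at least $2\eta\ell-J$ pulls of $i$ in $u^K$. There are two cases.

- A trial of length $s$ at level $\eta$ is followed by a rest that offers at least $2\eta^2s+2\eta D-J$ pulls of $i$.
- The test stage and the lower levels together set aside at most $\sqrt T+2\eta^2T+2nJ^3$ pulls. The rest that opens level $\eta$ offers at least $2\eta^2T+2\eta D-J$ pulls of $i$.

Since $\eta$ is fixed, $J=O(\log T)$ and $D\ge T^{2/3}$, there is enough room in both cases for large $T$. This proves the claim.

The uncleared arms thus have total frequency at most $2n\eta$. By Lemma 1 with $\epsilon=\eta$, the observed reward in the first $s$ rounds of the trial of $u$ is at least
$$(v-(2n+2)\eta)s-C-D/2,$$
where one constant $C$ serves all of $\mathcal U$. For large $T$ we have $C\le D/2$ and $\hat v\le v+\eta$, so this trial never ends.

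It follows that $\mathcal A_1$ never goes beyond level $\eta$. It runs at most $J^2$ trials, and a trial of length $s$ earns at least $(\hat v-5n\eta)s-D-1$. At most $3\eta T+o(T)$ rounds lie outside trials. Therefore
$$\mathbb E\,r(\mathcal A_1)\ge(v-(5n+3)\eta)T-o(T).$$
Since $\mathrm{OPT}=vT+o(T)$ and $\eta$ is arbitrary, the theorem follows. ∎

We now remove regularity. For $\epsilon>0$, let $\mathcal A_2^\epsilon$ run the same test stage and select the *smallest* $j$ with $\sigma_j\ge\hat v-\epsilon$. It then rests for $J$ times the number of elapsed rounds, and repeats $u_j$ until the end.

**Theorem 2** *For every $\epsilon>0$ and every eventually decaying instance,*
$$\mathrm{OPT}-\mathbb E\,r(\mathcal A_2^\epsilon)\le\epsilon T+o(T).$$
*Furthermore, $\epsilon$ cannot be replaced by $0$: no algorithm, even a randomized one, has sublinear policy regret on all decaying instances. This holds already for two noiseless arms, each of which depends only on its own pulls.*

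**Proof** Fix $j^*$ with $\mathrm{val}(u_{j^*})>v-\epsilon$. By Lemma 2, for large $T$ the selected index satisfies $j\le j^*$. The scores of these finitely many words converge to their values, so $\mathrm{val}(u_j)\ge v-\epsilon-o(1)$. The final rest takes $o(T)$ rounds and clears all arms of $u_j$. Lemma 1 gives the upper bound.

For the lower bound, suppose $\mathcal A$ has sublinear policy regret on all instances of the stated kind. We offer it smaller and smaller bonuses for overloading both arms. It must accept each offer, and each time the arms then turn out to have a longer memory than before. We multiply all rewards by $4$ for convenience.

*The instances.* We will choose thresholds $0=m_0<m_1<\cdots$, memory lengths $2=\ell_1\le\ell_2\le\cdots$ and windows $P_1,P_2,\dots$. Consider an arm with $m$ previous pulls, of ages $a_1<\dots<a_m$, and let $j$ satisfy $m_{j-1}\le m<m_j$.

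- The arm is *fresh* if $a_k\ge3k$ for all $k\le\min(m,\ell_j)$.
- Let $e_k=1$ if $m<m_k$ and the arm was pulled at most $P_k/2$ times in the last $P_k$ rounds. Otherwise let $e_k=0$.

In the instance $I$, both arms pay the *base reward* $2+\mathbf 1[\text{fresh}]$ plus the *bonus* $\sum_{k\ge1}2^{-k}e_k$. The instance $I_j$ is defined in the same way, but with $m_j=\infty$ and with $e_k\equiv1$ for $k>j$. All these instances are decaying.

Repeating the word $122$ keeps arm 1 fresh at each of its pulls, so $\mathrm{OPT}\ge7T/3$. Conversely,
$$\text{the base reward in any $S$ consecutive rounds is at most }7S/3+3.\tag{1}$$
To see this, call a fresh pull in round $t$ *crowded* if there is another fresh pull in round $t+1$ or $t+2$. That pull belongs to the other arm. Rounds $t-1$ and $t-2$ then contain no pull of the first arm and at most one pull of the second, so one of them is a rest. Apart from the first two rounds of the interval, we charge each crowded pull to such a rest. A rest is charged at most twice and forfeits a reward of $2$. The uncrowded fresh pulls are at least three rounds apart, so they number at most $S/3+1$. This proves (1).

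*Choosing the parameters.* Suppose $\ell_j$ and all parameters of smaller index are fixed. Choose $P_j=6p\ge2000\cdot2^j\ell_j$ with $p$ an integer. This determines $I_j$.

In $I_j$, repeating $(122)^p(211)^p$ keeps $e_j=1$ at all times. Its base reward per period is at least $7P_j/3-2\ell_j$. So it earns at least
$$\big(7/3+2\cdot2^{-j}-2^{-j}/1000\big)T-O(1).$$
Let $Z$ be the number of rounds in which $\mathcal A$ does not make a pull with $e_j=1$. The bonuses with $k<j$ total $O(1)$. By (1), $\mathcal A$ earns at most $(7/3+2\cdot2^{-j})T-2^{-j}Z+O(1)$. Its regret is sublinear, so $\mathbb EZ\le T/1000+o(T)$. For large $T$, Markov's inequality gives $Z\le T/250$ with probability at least $1/2$.

In any $P_j$ consecutive rounds, an arm has at most $P_j/2+1$ pulls with $e_j=1$. For large $T$ it therefore has at most $0.251T$ such pulls in the first $T/2$ rounds. Hence, with probability at least $1/2$,
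$$\text{after round }T/2\text{, both pull counts lie strictly between }0.24T\text{ and }0.26T.\tag{2}$$
Fix such a horizon $T_j$, divisible by $100$ and larger than both $\ell_j$ and $4jm_{j-1}$. Set $m_j=0.26T_j$ and $\ell_{j+1}=T_j$. This completes the recursion.

*The regret on $I$.* Run $\mathcal A$ on $I$ with horizon $T=T_j$. We have $P_k\ge2T$ for all $k>j$, so $I$ agrees with $I_j$ while both counts are below $m_j$. Thus (2) again has probability at least $1/2$.

An arm with $m\ge m_j$ previous pulls is fresh only if $a_m\ge3m\ge0.78T$. On the event (2), the rounds in $(T/2,\,0.78T]$ therefore contain at most $0.04T$ fresh pulls. Their base reward is at most $0.6T\le\frac73(0.28T)-0.05T$. We apply (1) to the other rounds, and to the whole horizon when (2) fails. The bonuses total at most $2m_{j-1}+2\cdot2^{-j}T$, which is $o(T)$ as $j\to\infty$. So along the horizons $T_j$,
$$\mathbb E\,r(\mathcal A)\le7T/3-T/40+o(T).$$
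Since $\mathrm{OPT}\ge7T/3$, this contradicts sublinear regret on $I$. ∎

The obstruction in Theorem 2 disappears under any prior on eventually decaying instances. By Fatou's lemma, the regret of $\mathcal A_2^\epsilon$ averaged over the prior is at most $\epsilon T+o(T)$. Letting $\epsilon$ decrease slowly enough with $T$, at a speed that depends on the prior, makes this average $o(T)$.

## 4 Independent Arms

We turn to guarantees that hold at every horizon. In this section the instance is decaying and the arms are *independent*. That is, $f_i$ depends only on the ages $a_1<\dots<a_m$ of the previous pulls of arm $i$. It is nondecreasing in each age, with the convention that $a_k=\infty$ for $k>m$.

### 4.1 The Offline Setting

For $g>0$, call an arm *$g$-rested* if $a_k\ge kg$ for all $k\le m$. Any reward that some schedule obtains often can also be obtained at a steady pace.

**Proposition 3** *Suppose some word of length $T$ makes $N\ge1$ pulls of arm $i$ with mean reward at least $\theta$. Then $f_i\ge\theta$ whenever arm $i$ is $g$-rested and has $m\le N-T/g$ previous pulls.*

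**Proof** Let $t_1<\dots<t_N$ be the times of these pulls, and let $j$ minimize $t_j-jg$. Then $t_j-t_{j-k}\le kg$ for all $k<j$. Also $t_j-jg\le T-Ng$, so $j>N-T/g\ge m$. At time $t_j$, the $k$th most recent pull of $i$ thus has age at most $kg$ for every $k\le m$. The mean reward at that time is at least $\theta$, and monotonicity gives the claim. ∎

We also need to know that pacing does not block an arm for too long.

**Lemma 3** *If an arm is pulled $m$ times up to some round, then up to that round it fails to be $g$-rested at most $mg$ times.*

**Proof** Take the last round $t$ in which it fails, and choose $k$ with $a_k<kg$. Charge the $a_k$ rounds in $(t-a_k,t]$ to the $k$ pulls in $[t-a_k,t)$. Repeat with the last failing round that is at most $t-a_k$. Every failing round is covered, and each pull is charged at most once, for at most $g$ rounds. ∎

### 4.2 The Online Setting

The algorithm aims at rewards $1/2,1/4,\dots$ in turn, so that low-value work does not exhaust the arms before high-value work is tried. For each target it slows down every arm that underperforms. A counter $Q$ tracks the reward it has aimed for so far, and determines how long to stay with a target. Let $B=\ln(2nT^2)$.

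**Algorithm 2** ($\mathcal A_3$)

Set $Q=0$. For each *phase* $k=1,2,\dots$:

1. Set $\theta_k=2^{-k}$. For each arm $i$, set $g_i=1$ and open an empty *block* of pulls.
2. If no arm $i$ is $g_i$-rested, rest for one round. Otherwise:
   - Pull such an arm $i$, add the pull to its block, and add $\theta_k$ to $Q$.
   - If the block now has $p$ pulls and total reward below $\theta_kp/2-B$, double $g_i$ and open a new block for $i$.
3. Let $\lambda=\log(32T/\max(Q,1))$. If the phase has lasted fewer than $\lfloor T/\lambda\rfloor$ rounds, return to step 2.

Being rested always refers to the full history, including earlier phases. For each arm and each power of two $g\le2T$, it suffices to store the next time at which the arm is $g$-rested. So a round takes $O(n\log T)$ operations.

**Theorem 3** *There is an absolute constant $c>0$ such that, for all independent decaying arms and all $T\ge2$ with $\mathrm{OPT}>0$,*
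$$\mathbb E\,r(\mathcal A_3)\ge\frac{c\cdot\mathrm{OPT}}{\log(2T/\mathrm{OPT})}-O(n\log^3T).$$
*Furthermore, the ratio is optimal up to a factor of order $\log\log(4T/\mathrm{OPT})$. For every integer $K\ge2$, every $T$ divisible by $(2K)^K$ and every algorithm, there is a noiseless one-arm instance with $\mathrm{OPT}\ge(2K)^{-K}T$ on which the algorithm earns at most $5\,\mathrm{OPT}/K$ in expectation.*

**Proof** Let $H=n(\log T+2)^2(B+1)$. The first bound is trivial if $n>T$, so we may assume that $H=O(n\log^3T)$. It is then also trivial unless $\mathrm{OPT}\ge H$, which we assume. For this part of the proof let $K=\lceil\log(2T/\mathrm{OPT})\rceil$, so that $K\le\log T+2$ and $K\le T$.

*Noise.* A variable $X\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\mu/2-X}\le1$ and $\mathbb Ee^{X-2\mu}\le1$. Apply the maximal inequality for nonnegative supermartingales, with a union bound over arms and starting rounds. With probability at least $1-1/T$, both of the following hold.

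- For each arm and each interval of rounds, the arm's observed reward is at least half of its total mean reward, minus $B$.
- The total observed reward is at most $2\,\mathrm{OPT}+B$.

We work on this event. In particular, a block whose pulls all have mean at least $\theta_k$ never causes a doubling.

*The first $K$ phases are completed.* An arm has at most $\log T+1$ nonempty blocks per phase, and a block of $p$ pulls earns at least $\theta_kp/2-B-1$. So throughout the first $K$ phases,
$$\text{the reward collected so far is at least }Q/2-H.\tag{3}$$
It follows that $Q\le8\,\mathrm{OPT}$, and so $\lambda\ge K$. Each of these phases thus lasts at most $T/K$ rounds, and all of them are completed.

Let $L_k$ be the length of phase $k$. Let $Q_k$, $\lambda_k$ and $S_k$ be the values of $Q$, $\lambda$ and the total number of pulls at its end. Then $L_k\ge T/(2\lambda_k)$.

*Counting pulls.* Let $N_k$ be the number of pulls with mean at least $\theta_k$ in a fixed optimal word. We claim that for $k\le K$,
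$$S_k\ge\frac{L_kN_k}{8T}\ge\frac{N_k}{16\lambda_k}.\tag{4}$$
This is clear if at least half of the rounds of phase $k$ are pulls, because $N_k\le T$. Suppose instead that at least half are rests.

Take an arm $i$ that contributes $N\ge1$ to $N_k$, and let $m$ be the number of times $\mathcal A_3$ has pulled it by the end of the phase. It suffices to show that $m\ge L_kN/(8T)$, so assume that $m<N/2$. Put $g=2T/N$. By Proposition 3, every pull of $i$ in this phase made with $g_i\ge g$ has mean at least $\theta_k$. Hence $g_i<2g$ throughout the phase. In each rest round, arm $i$ is therefore not $2g$-rested. Lemma 3 gives $L_k/2\le2gm$, as required.

*Summing over phases.* Every $y\in[0,1]$ satisfies $y\le\theta_K+\sum_{k\le K}\theta_k\mathbf 1[y\ge\theta_k]$. Since $\theta_KT\le\mathrm{OPT}/2$, we get $\sum_{k\le K}\theta_kN_k\ge\mathrm{OPT}/2$. Call $k\le K$ *heavy* if $\theta_kN_k\ge\mathrm{OPT}/(4K)$. The heavy indices contribute at least $\mathrm{OPT}/4$ to this sum.

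For heavy $k$, inequality (4) gives $Q_k\ge\theta_kS_k\ge\mathrm{OPT}/(64K\lambda_k)$. Hence $2^{\lambda_k}\le2^{10}K\lambda_k2^K$. Since $\lambda_k\ge5$, we have $\log\lambda_k\le\lambda_k/2$, and so $\lambda_k\le24K$. Summation by parts, with $S_0=0$, now gives
$$Q_K=\sum_{k\le K}\theta_k(S_k-S_{k-1})\ge\frac12\sum_{k\le K}\theta_kS_k\ge\frac{\mathrm{OPT}}{3072K}.$$
Together with (3), this proves the first bound. The exceptional event costs at most $1$ in expectation.

*The lower bound.* Now let $K\ge2$ be given. For $l=1,\dots,K$, put
$$\alpha_l=K^{-l},\qquad G_l=(2K)^{K-l},\qquad v_l=\alpha_l/G_l=2^l(2K)^{-K}.$$
The arm pays the largest $\alpha_l$ for which it is $G_l$-rested. In instance $j\in\{1,\dots,K\}$ it does so for its first $T/G_j$ pulls, and pays nothing afterwards. These instances are decaying. Pulling once every $G_j$ rounds shows that $\mathrm{OPT}\ge v_jT$ in instance $j$.

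Fix the algorithm's random choices and run it on instance $K$, in which the arm lasts for the whole horizon. Let $x_l$ be the number of pulls that pay $\alpha_l$. Apart from the very first pull, each of these comes at least $G_l$ rounds after the previous pull. So $\sum_lx_lG_l\le2T$.

On instance $j$ the algorithm behaves in the same way until the arm is exhausted. Its reward there is thus
$$r_j\le\sum_{l\le j}\alpha_lx_l+\frac{\alpha_j}{K}\cdot\frac{T}{G_j}.$$
Consequently,
$$\sum_{j=1}^K\frac{r_j}{v_jT}\le\sum_{l=1}^K\frac{x_lG_l}{T}\sum_{j\ge l}2^{l-j}+1\le5.$$
Taking expectations, some $j$ has $\mathbb Er_j\le5v_jT/K\le5\,\mathrm{OPT}/K$. ∎

For fixed $K$, the optimum in this lower bound is linear in $T$, so no additive term of order $o(T)$ can absorb the loss. Without recovery, noiseless decaying arms have policy regret at most $n$ [Heidari *et al.*, 2016]. With recovery, a single arm already rules out a constant competitive ratio.

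## 5 Future Directions

We have shown that monotonicity can replace bounded memory even when rewards depend on the timing of all past actions. Several questions remain.

- **The exact ratio.** The two bounds in Theorem 3 differ by a doubly logarithmic factor, and we have not determined which is correct.
- **Uniform guarantees with interaction.** Theorem 3 uses independence through Proposition 3. How does the best ratio depend on $n$ for general decaying instances?
- **Rates.** Theorem 3 rules out a uniform rate in Theorems 1 and 2, and the enumeration in $\mathcal A_1$ is very slow. Instance-dependent rates for specific non-fading families, such as queues, would be useful.
- **Unknown horizons and forced work.** Our algorithms know $T$ and are allowed to rest. Which guarantees survive without these assumptions?
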